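\documentclass[a4paper,10pt]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{The worst-case dimension of Lisbon-type voting rules and of complete simple games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lisbon rule of the EU Council combines a population quota with two quotas on the number of states. We show that the largest dimension of such a rule with $n$ states, over all quotas and populations, is $2^{n-\Theta(n^{1/3})}$. If the quotas are those of the treaty and only the populations vary, the largest dimension is $\Theta(n)$, while the largest co-dimension is $2^{\eta n-\Theta(n^{1/3})}$ with $\eta\approx0.9928$. For the wider class of complete simple games we determine the worst case up to constant factors: dimension and co-dimension are $\Theta(2^n/n^{5/2})$, and the Boolean dimension is $\Theta(2^n/n^{7/2})$.
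\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
\noindent
A committee's rule for accepting proposals is a \emph{simple game}. It is \emph{weighted} if acceptance means that the supporters' weights reach a quota. Other rules have to be assembled from several weighted games. The least number required is called the \emph{dimension} if only intersections may be used, the \emph{co-dimension} if only unions may be used, and the \emph{Boolean dimension} if both are allowed.

Under the Treaty of Lisbon, the EU Council adopts a proposal if it is backed by 55\% of the states with 65\% of the population, or if at most three states withhold their support. Kurz and Napel \cite{KN} discovered that this rule has Boolean dimension $3$ but, for the 2014 populations, dimension at least $7$ and co-dimension at least $2\,000$. They asked for the exact dimension. After improved bounds by Chen, Cheung and Ng \cite{CCN} and by Kober and Weltge \cite{KW}, it was shown to be $8$ by Ley, Merkert and Strautz \cite{LMS}, who obtained the same value for three later population tables.

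These results concern particular numbers. They leave open how complex a rule of the Lisbon form can be, and whether the gap between dimension and co-dimension is an accident of the data. Kurz and Napel also raised a more general question. The Lisbon rule is \emph{complete}: its members can be ranked by influence. Complete games can have any dimension \cite{FP}, but how fast can their dimension grow with the number $n$ of players?

O'Dwyer and Slinko \cite{OS} proved that the growth is exponential and asked about the Boolean dimension. Kurz \cite{Kurz} constructed complete games with two types of players and dimension $\Omega(2^{n/2}/n^2)$. He also observed that counting gives an exponential lower bound for the Boolean dimension. Carried out carefully, this argument yields $\Omega(2^n/n^{7/2})$ for all three measures. The best general upper bound that we know of is Olsen's $O(2^n/n)$ \cite{Olsen}, which holds for all simple games. Without completeness, dimension $\Omega(2^n/n^{3/2})$ is attained \cite{OKM}.

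We determine the worst case both for rules of the Lisbon form and for complete games. Table~\ref{tab} lists the results, which are Theorems~\ref{thm:lisbon} and~\ref{thm:complete}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Class of games & Dimension & Co-dimension & Boolean dimension\\
\hline
Lisbon-type, treaty quotas & $\Theta(n)$ & $2^{\eta n-\Theta(n^{1/3})}$ & $\le3$ (by definition)\\
Lisbon-type, any quotas & $2^{n-\Theta(n^{1/3})}$ & $2^{n-\Theta(n^{1/3})}$ & $\le 3$ (by definition)\\
Complete & $\Theta(2^n/n^{5/2})$ & $\Theta(2^n/n^{5/2})$ & $\Theta(2^n/n^{7/2})$\\
\hline
\end{tabular}
\medskip
\caption{Maxima over games with $n$ players as $n\to\infty$. In the first two rows the populations are arbitrary positive numbers; $\eta\approx0.9928$ is the binary entropy of $0.55$.}
\label{tab}
\end{table}

So the asymmetry seen in the Council is present in the treaty's quotas themselves. They keep the dimension linear for all populations, but permit an exponential co-dimension. With other quotas, a Lisbon-type rule comes within a subexponential factor of the most complex simple games. For complete games in general, the maximal dimension is smaller than that of arbitrary simple games by a factor of order at least $n$. It is attained, up to a constant factor, by voting with weights $1,\dots,n$ and a suitable rule for breaking ties.

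Section~\ref{sec:lisbon} treats Lisbon-type rules by means of trades and restrictions. Sections~\ref{sec:upper} and~\ref{sec:lower} can be read independently of it. They combine covering codes, threshold graphs and an exchange argument from knapsack theory.

\section{Notation and definitions}
\label{sec:notation}
\noindent
We refer to \cite{TZ} for background. Let $N=\{1,\dots,n\}$. A \emph{simple game} is a monotone map $v\colon2^N\to\{0,1\}$ with $v(\varnothing)=0$ and $v(N)=1$. A coalition $S$ \emph{wins} if $v(S)=1$ and \emph{loses} otherwise. For $w\in\mathbb R^n$ put $w(S)=\sum_{i\in S}w_i$. If $w\ge0$, the \emph{weighted game} $[q;w]$ is the one in which $S$ wins iff $w(S)\ge q$. Since there are finitely many coalitions, a condition $w(S)>q$ defines a weighted game too. We allow the two constant maps as weighted games. This is harmless, as they can be eliminated from any representation of a simple game.

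\begin{definition}
The \emph{dimension} (\emph{co-dimension}) of $v$ is the least $k$ such that $v=u_1\wedge\dots\wedge u_k$ (respectively $v=u_1\vee\dots\vee u_k$) with weighted games $u_j$. Its \emph{Boolean dimension} \cite{FEW} is the least size of a formula for $v$ built from weighted games with $\wedge$ and $\vee$. The size counts all occurrences of weighted games.
\end{definition}

A game is \emph{complete} if, after renumbering the players, a winning coalition stays winning whenever a member is replaced by a non-member with a larger number. Thus larger numbers denote stronger players. Write $S\preceq T$ if $|S\cap\{i,\dots,n\}|\le|T\cap\{i,\dots,n\}|$ for all $i$. With this numbering, completeness means that $S\preceq T$ implies $v(S)\le v(T)$.

The \emph{dual} of $v$ is $v^*(S)=1-v(N\setminus S)$; its winning coalitions are those that can block in $v$. Duality preserves weightedness and completeness, and it interchanges dimension and co-dimension.

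We use two standard tools. A \emph{$2$-trade} consists of winning coalitions $S_1,S_2$ and losing coalitions $T_1,T_2$ with $S_1\cap S_2=T_1\cap T_2$ and $S_1\cup S_2=T_1\cup T_2$. Then $w(S_1)+w(S_2)=w(T_1)+w(T_2)$ for every $w$, so $S_1$ and $S_2$ cannot both win in a weighted game $u\le v$. The second tool extends weighted restrictions of $v$.

\begin{lemma}\label{lem:restrict}
Let $X,Z\subseteq N$ be disjoint, and suppose that $E\mapsto v(X\cup E)$ is a weighted game on $Z$. Then there is a weighted game $u\le v$ that agrees with $v$ on all coalitions $X\cup E$ with $E\subseteq Z$.
\end{lemma}

\begin{proof}
Represent the restriction as $[q;w]$ with $q\ge0$. Keep these weights on $Z$, give each member of $X$ a weight $M>w(Z)$, give the other players weight $0$, and use the quota $M|X|+q$. Then $S$ wins iff $X\subseteq S$ and $v(X\cup(S\cap Z))=1$.
\end{proof}

Throughout, $n$ is assumed to be sufficiently large, and all implied constants are absolute. We write $\eta(\theta)=-\theta\log_2\theta-(1-\theta)\log_2(1-\theta)$ for the binary entropy.

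\section{Lisbon-type voting rules}
\label{sec:lisbon}

\begin{definition}
Given populations $p_1,\dots,p_n>0$, a quota $0<q\le p(N)$ and integers $1\le a\le c\le n$, the game
\[
v=\bigl([a;1,\dots,1]\wedge[q;p]\bigr)\vee[c;1,\dots,1]
\]
is a \emph{Lisbon-type rule}. It has the \emph{treaty quotas} if $a=\lceil0.55n\rceil$, $q=0.65\,p(N)$ and $c=n-3$.
\end{definition}

Such a rule is complete, with the players ranked by population. A coalition $B$ wins in its dual iff
\begin{equation}\label{eq:dual}
|B|\ge n-a+1\qquad\text{or}\qquad\bigl(|B|\ge n-c+1\ \text{ and }\ p(B)>p(N)-q\bigr).
\end{equation}
Hence the dual is again of Lisbon type.

\begin{theorem}\label{thm:lisbon}
\textup{(a)} The largest dimension and the largest co-dimension of a Lisbon-type rule with $n$ players are both $2^{n-\Theta(n^{1/3})}$.

\textup{(b)} For the treaty quotas, the largest co-dimension over all populations is $2^{\eta(0.55)n-\Theta(n^{1/3})}$, and the largest dimension lies between $\lfloor(n-2)/3\rfloor$ and $8n$.
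\end{theorem}

The exponent $1/3$ results from a conflict. If many states have nearly equal populations, then the population quota and the head counts are aligned on these states. If this never happens, the populations grow geometrically, and few coalitions come close to the population quota. Case distinctions of this kind are familiar from the study of single threshold functions, e.g.\ \cite{Servedio}.

\begin{proposition}\label{prop:Lupper}
Let $v$ be a Lisbon-type rule and $\ell=\lfloor n^{1/3}\rfloor$. Suppose that $\theta=1/2$, or that $\theta=0.55$ and $a\ge0.55n$. Then the co-dimension of $v$ is at most $2\,\theta^{\ell/2}\,2^{\eta(\theta)n}$.
\end{proposition}

\begin{proof}
Consider the product measure $\mu(S)=\theta^{|S|}(1-\theta)^{n-|S|}$. In both cases every winning coalition satisfies $\mu(S)\ge2^{-\eta(\theta)n}$. Assume $p_1\le\dots\le p_n$. We will choose a set $Z$ of $\ell$ players. Call $X\subseteq N\setminus Z$ \emph{bad} if $E\mapsto v(X\cup E)$ is not a weighted game on $Z$. We claim that $Z$ can be chosen so that
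\begin{equation}\label{eq:bad}
\mu\{S:S\setminus Z\text{ is bad}\}\le\theta^{\ell/2}.
\end{equation}

Suppose first that $p_{i+\ell}\le(1+1/\ell)p_i$ for some $i$, and take $Z=\{i+1,\dots,i+\ell\}$. For $E,E'\subseteq Z$ with $|E|<|E'|$ we have
\[
p(E)\le|E|(1+1/\ell)p_i<(|E|+1)p_i\le p(E').
\]
Every lower bound on $|E|$ is therefore equivalent to a lower bound on $p(E)$. Conjunctions and disjunctions of lower bounds on $p(E)$ are again of this form, so no $X$ is bad.

Otherwise $p_{i+\ell^2}\ge(1+1/\ell)^\ell p_i\ge2p_i$ for all $i\le n-\ell^2$. Take $Z=\{1,\dots,\ell\}$ and $J=\{j\ell^2:\ell/2<j\le\ell\}$. Each member $j\ell^2$ of $J$ has population at least $2^{j-1}p_{\ell^2}\ge\ell p_\ell\ge p(Z)$, and each has at least twice the population of the preceding one. So the populations of any two different subsets of $J$ differ by at least $p(Z)$. A bad set $X$ must satisfy $q-p(Z)\le p(X)<q$, since otherwise $v(X\cup E)$ depends only on $|E|$. Given $X\setminus J$, at most one choice of $X\cap J$ meets this condition. That choice has probability at most $\theta^{|J|}\le\theta^{\ell/2}$, which proves \eqref{eq:bad}.

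Now apply Lemma~\ref{lem:restrict} to every $X$ that is not bad and for which $X\cup Z$ wins. For every winning $S$ with $S\setminus Z$ bad, add the weighted game in which just the supersets of $S$ win. The union of all these games is $v$. The games of the first kind correspond to the winning supersets of $Z$, which have total measure at most $\theta^\ell$. Together with \eqref{eq:bad}, this shows that we have used at most $2^{\eta(\theta)n}(\theta^\ell+\theta^{\ell/2})$ games.
\end{proof}

The matching construction lets the populations grow by a factor $e$ every $n^{2/3}$ states.

\begin{proposition}\label{prop:Llower}
Let $\theta\in\{1/2,\,0.55\}$, $a=\lceil\theta n\rceil$ and $c=n-3$. There are populations for which the Lisbon-type rule with $q=0.65\,p(N)$ has co-dimension at least $2^{\eta(\theta)n-O(n^{1/3})}$.
\end{proposition}

\begin{proof}
Put $\lambda=n^{1/3}$, $\varepsilon=n^{-2/3}$, $N'=\{1,\dots,n-2\}$ and $p_i=e^{\varepsilon i}$ for $i\in N'$. The integer part of $p(F)$ takes at most $ne^\lambda$ values for $F\subseteq N'$. So there is an integer $y$ such that the family
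\[
\cF=\{F\subseteq N':|F|=a-1,\ y\le p(F)<y+1\}
\]
has at least $\binom{n-2}{a-1}/(ne^\lambda)=2^{\eta(\theta)n-O(\lambda)}$ members. For a large number $P$ set $p_n=0.65P-y$ and $p_{n-1}=0.35P+y-p(N')$. Then $p(N)=P$. For $F\in\cF$, the coalition $F\cup\{n\}$ has $a$ members and population in $[q,q+1)$, so it wins.

Suppose that $F\ne F'$ belong to $\cF$ and that $F\cup\{n\}$ and $F'\cup\{n\}$ both win in a weighted game $u\le v$. Let $D=F\triangle F'$ and $|D|=2d$, and let $j$ be the $d$-th largest element of $D$. Split $D$ into the set $D^+$ of its $d-1$ largest elements and the set $D^-$ of the other $d+1$. Put $T^\pm=(F\cap F')\cup\{n\}\cup D^\pm$. The coalition $T^+$ has $a-1$ members and loses. As there is no $2$-trade for our pair, $T^-$ wins. It has $a+1<c$ members, so $p(T^-)\ge q$. Since $p(T^+)+p(T^-)<2q+2$, we obtain
\[
\sum_{i\in D}|p_i-p_j|-2p_j=p(T^+)-p(T^-)<2\le2p_j .
\]
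Divide by $p_j$ and use $|e^x-1|\ge\frac12\min(|x|,1)$. With $\varphi_i=\min(\varepsilon|i-j|,1)$, this gives $\sum_{i\in D}\varphi_i<8$. For fixed $j$, the number of sets $D\subseteq N'$ with this property is at most
\[
e^{8\lambda}\prod_{i\in N'}\bigl(1+e^{-\lambda\varphi_i}\bigr)\le\exp\Bigl(8\lambda+1+\frac2{\lambda\varepsilon}+ne^{-\lambda}\Bigr)\le e^{10\lambda+2}.
\]
Now $F$ and $D$ determine $F'$. Hence at most $1+ne^{10\lambda+2}$ of the coalitions $F\cup\{n\}$ win in any one weighted game $u\le v$. Dividing $|\cF|$ by this number gives the claim.
\end{proof}

The populations can be taken to be integers. Indeed, the game is described by finitely many homogeneous inequalities in $p$ with rational coefficients, and a solvable system of this kind has a rational solution.

\begin{proposition}\label{prop:linear}
Every rule with the treaty quotas has dimension at most $8n$. For suitable populations it has dimension at least $\lfloor(n-2)/3\rfloor$.
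\end{proposition}

\begin{proof}
We bound the co-dimension of the dual. Put $P=p(N)$. By \eqref{eq:dual}, $v^*=[n-a+1;1,\dots,1]\vee v'$, where $B$ wins in $v'$ iff $|B|\ge4$ and $p(B)>0.35P$. Call a state \emph{large} if its population exceeds $0.35P/3$. There are at most eight large states. Among coalitions without a large state, $p(B)>0.35P$ implies $|B|\ge4$. So the restriction of $v'$ to these coalitions is weighted.

Every other winning coalition of $v'$ contains a pair $X$ that includes a large state. Put $r=0.35P-p(X)$. For $E\subseteq N\setminus X$, the coalition $X\cup E$ wins in $v'$ iff $|E|\ge2$ and $p(E)>r$. If $r\le0$ this says $|E|\ge2$. If $r>0$ it is equivalent to $\sum_{i\in E}\min(p_i,r)>r$. So these restrictions are weighted too. By Lemma~\ref{lem:restrict}, $v^*$ is a union of at most $2+8(n-1)\le8n$ weighted games.

For the lower bound take $\lfloor(n-2)/3\rfloor$ disjoint triples of states, each with populations $3,1,1$. For large $P$, give a further state $g$ the population $0.35P-4$, and let the remaining states share the rest of $P$. Each triple together with $g$ wins in $v^*$. Two such coalitions can be rearranged into $g$ with the two states of population $3$, and $g$ with the four states of population $1$. The first set has only three members. The second has five members and population exactly $0.35P$. Both lose in $v^*$, so we have a $2$-trade for any two triples.
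\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lisbon}]
For (a), use Propositions~\ref{prop:Lupper} and~\ref{prop:Llower} with $\theta=1/2$, and duality. For (b), use them with $\theta=0.55$, and Proposition~\ref{prop:linear}.
\end{proof}

\section{Upper bounds for complete simple games}
\label{sec:upper}
\noindent
This section and the next one prove the following.

\begin{theorem}\label{thm:complete}
Among complete simple games with $n$ players, the largest dimension and the largest co-dimension are $\Theta(2^n/n^{5/2})$. The largest Boolean dimension is $\Theta(2^n/n^{7/2})$.
\end{theorem}

Fix a complete game $v$ and let $\cL$ be its family of losing coalitions. Call the family of losing coalitions of a weighted game a \emph{halfspace}. The dimension is the least number of halfspaces with union $\cL$. The Boolean dimension is the least size of a formula for $\cL$ that uses halfspaces, $\cup$ and $\cap$.

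Put $h=2\lfloor n/10\rfloor$, and divide the players into the weak ones, $Q=\{1,\dots,h\}$, and the strong ones, $H=N\setminus Q$. For $X\subseteq H$ and $A\subseteq Q$ with $X\cup A\in\cL$, define
\begin{align*}
\cD(X,A)&=\{D\subseteq Q:|D\setminus A|\le2,\ X\cup A\cup D\in\cL\},\\
\cP(X,A)&=\{S\subseteq N:S\cap H\subseteq X,\ S\cap Q\in\cD(X,A)\}.
\end{align*}
Clearly $\cP(X,A)\subseteq\cL$. The next lemma rests on the fact that graphs with nested neighborhoods are threshold graphs \cite{CH}.

\begin{lemma}\label{lem:local}
Each $\cD(X,A)$ is a halfspace on $Q$, and each $\cP(X,A)$ is a halfspace on $N$. At most $6^h$ different families $\cD(X,A)$ occur.
\end{lemma}

\begin{proof}
Let $V=\{i\in Q\setminus A:X\cup A\cup\{i\}\in\cL\}$. Join $i,j\in V$ by an edge if $X\cup A\cup\{i,j\}$ wins. We remove the vertices one by one. If the strongest and the weakest remaining vertex are adjacent, then by completeness the strongest is adjacent to all other remaining vertices; we remove it with sign $+$. Otherwise the weakest is adjacent to none of them, and we remove it with sign $-$. The vertex $i$ removed in step $t\ge1$ receives the number $\alpha_i=\pm2^{-t}$ according to its sign. Then $i$ and $j$ are adjacent if $\alpha_i+\alpha_j>0$ and non-adjacent if $\alpha_i+\alpha_j<0$, and the sum is never zero.

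Use the quota $4$, with weights $0$ on $A$, weights $2+\alpha_i$ on $V$, and weights $4$ on the rest of $Q$. One member of $V$ does not reach the quota, three do, and two do iff they are adjacent. So the losing coalitions are exactly $\cD(X,A)$. Adding weights $0$ on $X$ and $4$ on $H\setminus X$ yields $\cP(X,A)$. The weights on $Q$ are determined by $A$, $V$ and the sequence of signs, for which there are at most $3^h\cdot2^h$ possibilities.
\end{proof}

Olsen \cite{Olsen} bounded the dimension of general simple games by means of covering codes. Lemma~\ref{lem:local} allows us to use one-sided codes of radius two. By Cooper, Ellis and Kahng \cite[Cor.~8]{CEK}, after taking complements, there is a family $\cA\subseteq2^Q$ of size $O(2^h/h^2)$ such that every $D\subseteq Q$ contains some $A\in\cA$ with $|D\setminus A|\le2$. Call a pair $(X,A)$ with $X\subseteq H$ and $A\in\cA$ \emph{needed} if $X\cup A\cup E$ is a maximal losing coalition for some $E\subseteq Q\setminus A$ with $|E|\le2$.

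\begin{proposition}\label{prop:dimupper}
There are $O(2^n/n^{5/2})$ needed pairs, and $\cL$ is the union of their halfspaces $\cP(X,A)$. In particular, $v$ has dimension $O(2^n/n^{5/2})$.
\end{proposition}

\begin{proof}
By the choice of $\cA$, every maximal losing coalition lies in $\cP(X,A)$ for some needed pair. Halfspaces are closed under taking subsets, so the union is $\cL$.

Fix $A$. Let $(X,A)$ be needed, with witness $E$, and let $X\subseteq X'\subseteq H$ with $|X'\setminus X|\ge3$. Adding one member of $X'\setminus X$ to $X\cup A\cup E$ gives a winning coalition. It stays winning when the members of $E$ are replaced by further members of $X'\setminus X$, who are stronger. Thus $X'\cup A$ wins and $(X',A)$ is not needed.

It follows that the sets $X$ with $(X,A)$ needed contain no chain of four sets. They form a union of three antichains, so by Sperner's theorem there are $O(2^{n-h}/\sqrt n)$ of them. Multiply by $|\cA|=O(2^h/n^2)$.
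\end{proof}

To save another factor $n$ with Boolean formulas, we group the needed pairs by $\cD(X,A)$ and $|X|$. Within a group, two halfspaces will take care of linearly many sets $X$ at once. Grouping by subfunctions goes back to Lupanov \cite{Lupanov}, and working on one cardinality at a time is the idea of slice functions \cite{Berkowitz}.

\begin{lemma}\label{lem:batch}
Let $r=\lfloor n/20\rfloor$. Every family $\cX$ of $k$-subsets of $H$ can be partitioned into at most $|\cX|/r+2^{0.3n}$ subfamilies $\cB$ for which
\[
\widehat\cB=\{S\subseteq N:|S\cap H|<k\ \text{ or }\ S\cap H\in\cB\}
\]
is an intersection of two halfspaces.
\end{lemma}

\begin{proof}
We identify subsets of $H$ with $0/1$-vectors. The Sauer--Shelah lemma \cite{Sauer,Shelah} says that a family of more than $\sum_{j<r}\binom{|H|}{j}$ subsets of $H$ induces all subsets on some $r$-set $J$. This sum is at most $2^{\eta(0.05)n}\le2^{0.3n}$. So if $|\cX|>2^{0.3n}$, we find such a $J$ and sets $X_j\in\cX$ with $X_j\cap J=\{j\}$ for $j\in J$. If an affine combination $\sum_j\beta_jX_j$ is a $0/1$-vector, then each $\beta_j$ is one of its coordinates. As $\sum_j\beta_j=1$, the combination is one of the $X_j$. We take these $r$ sets as a subfamily, remove them and repeat. The at most $2^{0.3n}$ sets left at the end become singleton subfamilies.

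For each subfamily $\cB$, the affine hull of $\cB$ thus contains no other $0/1$-vector. A generic affine function $f$ vanishing on $\cB$ therefore vanishes at no other $0/1$-vector. Scale it so that $|f|<1/2$ on $\{0,1\}^H$; then its linear coefficients have absolute value less than $1$. With $Y=S\cap H$, the two inequalities
\[
|Y|+f(Y)\le k,\qquad |Y|-f(Y)\le k
\]
have non-negative weights and define halfspaces. Both hold iff $|Y|<k$, or $|Y|=k$ and $f(Y)=0$.
\end{proof}

The family $\widehat\cB$ also contains unwanted coalitions with fewer than $k$ strong players. For a complete game, the winning ones among them can be filtered out at negligible cost.

\begin{lemma}\label{lem:filter}
For each $k$ there is a family $\cG_k$, given by a formula of size at most $n\binom{n-h}{k}3^{h/2}$, with two properties. It contains every $T\in\cL$ with $|T\cap H|=k$, and every $S\in\cG_k$ with $|S\cap H|<k$ belongs to $\cL$.
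\end{lemma}

\begin{proof}
For $T\in\cL$ with $|T\cap H|=k$, let $\cG(T)$ consist of all $S$ with $S\cap H\subseteq T\cap H$ and
\[
|S\cap\{i,\dots,h\}|\le|T\cap\{i,\dots,h\}|\qquad\text{for all odd }i<h .
\]
This is an intersection of $1+h/2\le n$ halfspaces, and it contains $T$. It depends only on $T\cap H$ and on how many members $T$ has in each of the pairs $\{1,2\},\dots,\{h-1,h\}$. So there are at most $\binom{n-h}{k}3^{h/2}$ different families $\cG(T)$. Let $\cG_k$ be their union.

If $S\in\cG(T)$, then $|S\cap\{i,\dots,h\}|\le|T\cap\{i,\dots,h\}|+1$ for every $i\le h$. If also $|S\cap H|<k$, the missing strong player makes up for this excess. Then $S\preceq T$, and $S$ loses.
\end{proof}

\begin{proposition}\label{prop:boolupper}
The Boolean dimension of $v$ is $O(2^n/n^{7/2})$.
\end{proposition}

\begin{proof}
Let $\cX_{k,\cD}$ consist of the $k$-sets $X$ for which some needed pair $(X,A)$ has $\cD(X,A)=\cD$. Partition each non-empty $\cX_{k,\cD}$ by Lemma~\ref{lem:batch}. We claim that
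\begin{equation}\label{eq:formula}
\cL=\bigcup_k\Biggl(\cG_k\cap\bigcup_{\cD}\Bigl(\{S:S\cap Q\in\cD\}\cap\bigcup_{\cB}\widehat\cB\Bigr)\Biggr).
\end{equation}
Here $k$ and $\cD$ range over the values with $\cX_{k,\cD}\neq\varnothing$, and $\cB$ ranges over the parts of $\cX_{k,\cD}$.

The right-hand side is closed under taking subsets. It contains every maximal losing coalition $T$, in the term with $k=|T\cap H|$. Conversely, let $S$ belong to the term indexed by $k,\cD,\cB$. If $|S\cap H|<k$, then $S$ loses by Lemma~\ref{lem:filter}. Otherwise $X=S\cap H$ lies in $\cB$, and $S\in\cP(X,A)\subseteq\cL$ for some needed pair $(X,A)$. This proves \eqref{eq:formula}.

By Proposition~\ref{prop:dimupper} we have $\sum_{k,\cD}|\cX_{k,\cD}|=O(2^n/n^{5/2})$. The size of the formula is therefore at most
\[
n\,2^n(3/4)^{h/2}+(n+1)\,6^h\bigl(1+2\cdot2^{0.3n}\bigr)+\frac2r\cdot O(2^n/n^{5/2}).
\]
Since $6^h\le2^{0.52n}$, the first two terms are exponentially smaller than $2^n$.
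\end{proof}

\section{Lower bounds for complete simple games}
\label{sec:lower}
\noindent
Put $\sigma(S)=\sum_{i\in S}i$. For a uniformly random coalition, $\sigma$ has mean $n(n+1)/4$ and variance at most $n^3/4$. By Chebyshev's inequality, at least $3/4$ of all coalitions have $\sigma$ within $n^{3/2}$ of the mean. This range contains at most $3n^{3/2}$ integers. Hence there is an integer $s$ with $0<s<\sigma(N)$ such that
\begin{equation}\label{eq:level}
\Lambda=\{S:\sigma(S)=s\}\qquad\text{satisfies}\qquad|\Lambda|\ge\frac{2^n}{4n^{3/2}} .
\end{equation}
For $\cR\subseteq\Lambda$, let $v_\cR$ be the game in which $S$ loses iff $\sigma(S)<s$ or $S\in\cR$. If $S\preceq T$ and $S\ne T$, then $\sigma(S)<\sigma(T)$. So every $v_\cR$ is complete. This gives $2^{\Omega(2^n/n^{3/2})}$ complete games, a bound known from \cite{PS}. We will show that, for a random tie-breaking rule $\cR$, a halfspace of losing coalitions covers only $O(n)$ of the ties.

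Call $\cF\subseteq\Omega\subseteq2^N$ a \emph{cap} of $\Omega$ if some $w\in\mathbb R^n$ satisfies $w(S)<w(T)$ for all $S\in\cF$ and $T\in\Omega\setminus\cF$. The following observation is due to Chow \cite{Chow}.

\begin{lemma}\label{lem:chow}
A cap $\cF$ of $\Omega$ is determined by $|\cF|$ and the numbers $|\{S\in\cF:i\in S\}|$ for $i\in N$.
\end{lemma}

\begin{proof}
If $\cF'\subseteq\Omega$ has the same data, then $\cF\setminus\cF'$ and $\cF'\setminus\cF$ have the same size and the same total $w$-weight. Every member of the first family is lighter than every member of the second, so both are empty.
\end{proof}

Put $m=5000n$. Lemma~\ref{lem:chow} bounds the number of $m$-element caps of $\Lambda$ by $(m+1)^n$, but we need a bound below $2^m$. We get it by showing that all members of such a cap are close to one greedy coalition. Exchange arguments of this type are used to locate optimal knapsack solutions \cite{CLMZ,Bringmann,Jin}. There, a single pair of subsets with equal sums suffices and logarithmic losses can be tolerated; see \cite[Lemma~7]{Bringmann}. We need $m$ pairs and cannot afford such losses.

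Our tool is a theorem of Erd\H{o}s and Graham \cite{EG}. If $0<a_1<\dots<a_k$ are integers with greatest common divisor $1$ and $k\ge2$, then every integer above $2a_{k-1}\lfloor a_k/k\rfloor-a_k$ is a non-negative integer combination of them. In particular this holds for every integer above $2a_k^2/k$.

\begin{lemma}\label{lem:exchange}
Let $1\le t\le n^{1/5}$, and let $X,Y\subseteq N$ satisfy $|X|\ge n/t$ and $\sigma(Y)>80tn$. Then there are a non-empty set $Y'\subseteq Y$ and at least $m$ different sets $X'\subseteq X$ with $\sigma(X')=\sigma(Y')$.
\end{lemma}

\begin{proof}
Discard the elements of $X$ below $n/(2t)$, leaving $x\ge n/(2t)$ elements. Call an integer $z$ \emph{popular} if at least $x^2/(8n)$ two-element subsets of $X$ have sum $z$. The subsets with a given sum are pairwise disjoint, so there are at most $x/2$ of them. All sums lie in $[n/t,2n]$. Unpopular sums account for at most $x^2/4$ pairs, so popular sums account for at least $\binom x2-x^2/4\ge x^2/8$. The number $k$ of popular integers therefore satisfies $k\ge x/4\ge n/(8t)$. Their greatest common divisor $d$ is at most $2n/k\le16t$.

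Apply the Erd\H{o}s--Graham theorem to the popular integers divided by $d$. Since $2d(2n/d)^2/k\le64tn$, every multiple of $d$ above $64tn$ is a sum of popular integers, with repetitions allowed.

Choose $Y_0\subseteq Y$ with $80tn<\sigma(Y_0)\le81tn$, and let $Y'$ be a maximal subset of $Y_0$ whose sum is divisible by $d$. Among any $d$ integers, some non-empty subset has a sum divisible by $d$. So $|Y_0\setminus Y'|<d$, and $\sigma(Y')>64tn$. Thus $\sigma(Y')=z_1+\dots+z_\ell$ with popular $z_j$. Because $n/t\le z_j\le2n$, we have $2\le\ell\le81t^2$.

Now pick pairwise disjoint two-element subsets of $X$ with sums $z_1,\dots,z_\ell$, one after another. Each element already used rules out at most one candidate. So in each step the number of choices is at least
\[
\frac{n}{32t^2}-162t^2\ge\frac{n^{3/5}}{33}.
\]
Fix the first $\ell-2$ pairs and vary the last two. A four-element set splits into two ordered parts of size two in six ways. We therefore obtain at least $(n^{3/5}/33)^2/6\ge m$ different unions $X'$.
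\end{proof}

\begin{lemma}\label{lem:caps}
The family $\Lambda$ has at most $2^{4800n}$ caps with exactly $m$ members.
\end{lemma}

\begin{proof}
Let $\cF$ be such a cap, with vector $w$. List the players in order of non-decreasing $w_i/i$, and call the initial segments of this list \emph{prefixes}. For $S\in\cF$, a prefix $I$ and $1\le t\le n^{1/5}$ we claim that
\begin{equation}\label{eq:prox}
\begin{aligned}
\sigma(I)\ge s+n^2/t\ &\Longrightarrow\ \sigma(S\setminus I)\le80tn,\\
\sigma(I)\le s-n^2/t\ &\Longrightarrow\ \sigma(I\setminus S)\le80tn.
\end{aligned}
\end{equation}
In the first case $\sigma(I\setminus S)\ge n^2/t$, so $|I\setminus S|\ge n/t$. If the conclusion failed, Lemma~\ref{lem:exchange} would give $m$ different ways of replacing a non-empty subset of $S\setminus I$ by a subset of $I\setminus S$ with the same sum. The resulting coalitions lie in $\Lambda$. Their $w$-weight is at most $w(S)$, because no ratio $w_i/i$ inside $I$ exceeds one outside $I$. They would all belong to $\cF$, giving $|\cF|\ge m+1$. In the second case $|S\setminus I|\ge n/t$, and the same argument applies with $X=S\setminus I$ and $Y=I\setminus S$.

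Let $I_0$ be the longest prefix with $\sigma(I_0)\le s$, and put
\[
e_i=|\{S\in\cF:i\in S\triangle I_0\}| .
\]
By Lemma~\ref{lem:chow}, $I_0$ and $(e_1,\dots,e_n)$ determine $\cF$. We show that few $e_i$ are large.

Fix $t$. Let $I^+$ be the shortest prefix with $\sigma(I^+)\ge s+n^2/t$, or $N$ if there is none. Let $I^-$ be the longest prefix with $\sigma(I^-)\le s-n^2/t$, or $\varnothing$ if there is none. Then $I^-\subseteq I_0\subseteq I^+$ and $\sigma(I^+\setminus I^-)\le2n^2/t+2n\le4n^2/t$. Hence
\[
K=(I^+\setminus I^-)\cup\{i\in N:i\le n/\sqrt t\}
\]
has at most $5n/\sqrt t$ elements. By \eqref{eq:prox}, each $S\in\cF$ satisfies $\sigma((S\triangle I_0)\setminus K)\le160tn$, and so $|(S\triangle I_0)\setminus K|\le160t^{3/2}$. It follows that $\sum_{i\notin K}e_i\le160t^{3/2}m$, and therefore
\[
|\{i:e_i\ge5000t^2\}|\le\frac{5n}{\sqrt t}+\frac{160n}{\sqrt t}=\frac{165n}{\sqrt t}.
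\]
For $1\le y\le n$, take $t=y^{1/5}$. As $t^2\le y$, we get $|\{i:e_i\ge5000y\}|\le165ny^{-1/10}$. This also holds for $y>n$, since $e_i\le m$. Consequently
\[
\sum_{i\in N}\ln\max\Bigl(1,\frac{e_i}{5000}\Bigr)=\int_1^\infty|\{i:e_i\ge5000y\}|\,\frac{dy}{y}\le1650n .
\]
Thus $\prod_i(1+e_i)\le C^n$, where $C=5001\exp(1650)$. The number of non-negative integer vectors with this property is at most
\[
\sum_{e_1,\dots,e_n\ge0}\ \frac{C^{2n}}{\prod_i(1+e_i)^2}\le(2C^2)^n .
\]
There are at most $2^n$ choices for $I_0$, and $4C^2<2^{4800}$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\cR$ be a uniformly random subfamily of $\Lambda$. With probability tending to $1$, the game $v_\cR$ has dimension at least $2^n/(60\,000\,n^{5/2})$ and Boolean dimension at least $2^n/(8n^{7/2})$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:caps}, the probability that $\cR$ contains an $m$-element cap of $\Lambda$ is at most $2^{4800n-m}=2^{-200n}$. So with probability tending to $1$ it contains none, and $|\cR|\ge|\Lambda|/3$.

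Let $u=[q;w]$ be a weighted game with $u\ge v_\cR$. The members of $\Lambda$ that lose in $u$ belong to $\cR$. Suppose that there are at least $m$ of them. Perturb $w$ so that all coalitions have different weights and all strict inequalities between coalition weights are preserved. Then the $m$ lightest members of $\Lambda$ form a cap contained in $\cR$, a contradiction. In a representation of $v_\cR$ as an intersection, every member of $\cR$ has to lose in some factor. The dimension is therefore at least $|\cR|/m$, and \eqref{eq:level} gives the first bound.

The second bound is the counting argument of \cite{FEW,Kurz}. Lemma~\ref{lem:chow} with $\Omega=2^N$ shows that there are at most $(2^n+1)^{n+1}\le2^{(n+1)^2}$ weighted games. There are at most $8^{j-1}$ ways to choose the bracketing and the operators of a formula of size $j$. So formulas of size at most $b$ represent at most $2^{b((n+1)^2+3)}$ games. For $b=|\Lambda|/(2n^2)$ this is a vanishing fraction of the $2^{|\Lambda|}$ games $v_\cR$.
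\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Combine Propositions~\ref{prop:dimupper}, \ref{prop:boolupper} and~\ref{prop:lower}. The statement on the co-dimension follows by duality.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}
\noindent
For a single complete game, mixing unions with intersections can shorten a representation drastically. Theorem~\ref{thm:lisbon} gives a reduction from $2^{n-O(n^{1/3})}$ weighted games to three. Theorem~\ref{thm:complete} shows that for the worst case over the whole class the saving is only a factor of order $n$.

Our results are asymptotic, and we have not tried to optimize constants or the range of $n$ in which the estimates apply. The extremal populations in Section~\ref{sec:lisbon} are constructed for the purpose and do not resemble those of the EU. In particular, we do not determine the co-dimension of the actual Council rule.

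Three further questions remain. The games $v_\cR$ are random, and we know no explicit complete game of dimension $\Omega(2^n/n^{5/2})$. We do not know whether almost all complete games have a dimension of this order. Finally, it would be interesting to know whether the term $\Theta(n^{1/3})$ in Theorem~\ref{thm:lisbon}(a) is asymptotic to a constant multiple of $n^{1/3}$, and to find that constant.

\end{document}
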